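# A Staircase of Polynomial Limits for Deep Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Cont, Rossier and Xu showed that a residual network of depth $L$ with a smooth activation, residual multiplier $L^{-\alpha}$ and weights of size $L^{-\beta}$ has an affine limit when $\alpha+\beta=1$. They also measured approximately these exponents in networks that fit nonlinear data. We ask how much larger the weights must be for a nonlinear limit to exist, and which limits appear first. The answer lies at the scale $c\beta L^{-\beta}\log L$, where there are infinitely many sharp transitions in the constant $c$. For tanh and $2-2/j\le c<2-2/(j+1)$, every limit is a polynomial whose degree is at most the number of odd entries in the first $j$ rows of Pascal's triangle. With enough spare coordinates, every such polynomial is a limit. At $c=2$ the network becomes universal. We also find the exact transitions for activations with nonzero second derivative at the origin, and for networks whose hidden states stay bounded.

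## 1 Introduction

A residual network (He et al., 2016) of width $d$ and depth $L$ maps an input $h_0=x\in\mathbb R^d$ to $F(x)=h_L$ through

$$h_{k+1}=h_k+\delta_k\,\sigma_d(A_kh_k+b_k),\qquad k=0,\dots,L-1, \tag{1}$$

where $\sigma_d$ applies an activation $\sigma$ to each coordinate.

Cohen et al. (2021) trained such networks with $\sigma=\tanh$ and found $\delta_k\approx L^{-\alpha}$ and $A_k\approx L^{-\beta}$, with $\alpha+\beta$ close to $1$. Their Theorem 4.3 shows that if $\alpha+\beta=1$ and the rescaled weights converge, then the hidden state follows a linear differential equation in the limit. The limit of $F$ is therefore affine, although the networks were trained to fit nonlinear targets. We determine what becomes representable as the weights grow beyond this scale.

### 1.1 Connection to previous work

Cont et al. (2022) develop the limit theorems of Cohen et al., and Marion et al. (2022) study how the regularity of the weights determines the critical scaling. These works start from a model of the weights and identify its limit. We bound only the size of the weights and identify all possible limits.

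When the duration of the flow is unrestricted, continuous-time residual networks interpolate finite data and approximate diffeomorphisms (Cuchiero et al., 2020; Agrachev and Sarychev, 2022; Li et al., 2023). Cheng et al. (2026) express the minimal duration for a fixed family of vector fields as a sub-Finsler distance, and compute it for one-dimensional ReLU flows. In our problem the family degenerates to an affine one as $L$ grows, and we obtain the exact leading order of the minimal duration. Attali (2026) compares shallow networks having bounded coefficients with polynomial approximation. We know of no earlier result that identifies a polynomial phase between the affine and universal regimes.

Our constructions use several known devices. Products are formed by finite differences of the activation, as in Lin et al. (2017), and stored in spare coordinates, as in Kidger and Lyons (2020). Boix-Adsera (2025) uses long stretches of rescaling layers, at a logarithmic cost, in ReLU networks. The weighted-degree condition on our shears also appears in the study of tame automorphisms (Lamy and Przytycki, 2021). The digital sums that describe the answer are classical (Harborth, 1977; Hwang et al., 2024).

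### 1.2 Our contributions

We allow arbitrary weights of norm at most $c\beta L^{-\beta}\log L$ and prove three results.

1. For $c<2$, all limits are polynomials of an explicit degree, which jumps at explicit thresholds accumulating at $2$. The degree bound holds in every width and on every compact set, including a finite training set. It is attained in logarithmic width.
2. For $c\ge2$ and $d\ge2$, every orientation-preserving smooth diffeomorphism is a limit.
3. If hidden states must stay bounded, as Cohen et al. assume, then no finite $c$ gives universality. The exact degree for tanh is $3^{\lfloor c/2\rfloor}$.

The main new ingredient is a system of inequalities for the distances from the hidden state to the polynomials of each degree. We match it with a schedule that expands and contracts different coordinates at different times.

### 1.3 Notations

We use the Euclidean norm for vectors and the spectral norm for matrices. For a compact set $K\subset\mathbb R^d$, $\|\cdot\|_K$ is the supremum norm on $C(K,\mathbb R^d)$, and $\mathcal P_n(K)$ is the subspace of polynomial maps of degree at most $n$. We write $X\lesssim Y$ if $X\le(\log L)^CY$ for some constant $C$ and all large $L$.

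## 2 Methodology

### 2.1 Scaling hypothesis

**Assumption 2.1 (Activation).** The function $\sigma$ is $C^\infty$ and globally Lipschitz, with $\sigma(0)=0$ and $\sigma'(0)=1$. Moreover, one of the following holds:

- $\sigma''(0)\ne0$, in which case we set $m=2$;
- $\sigma$ is odd and $\sigma'''(0)\neq0$, in which case we set $m=3$.

The first case covers normalized GELU, SiLU and centered softplus. The second covers tanh, arctan and sin.

Fix $\beta\in(0,1]$, $\alpha=1-\beta$ and $c>0$. Let $\mathcal N_L(c)$ be the set of maps $F$ given by (1) with

$$|\delta_k|\le L^{-\alpha},\qquad \|A_k\|,\ \|b_k\|\le a:=c\beta L^{-\beta}\log L. \tag{2}$$

No regularity in $k$ is required. Our constructions use only $\delta_k=\pm L^{-\alpha}$. For odd $\sigma$ the sign can be moved into the weights, so all results hold with one shared multiplier.

Let $\mathcal L_c(K)$ be the set of uniform limits on $K$ of sequences $F_L\in\mathcal N_L(c)$. A diagonal argument shows that it is closed. Let $\mathcal L_c^{\rm b}(K)$ be the subset of limits for which the networks can be chosen with $\sup_L\max_k\|h_k\|_K<\infty$.

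### 2.2 Thresholds and degrees

Let $s_2(k)$ be the number of ones in the binary expansion of $k$. For $j\ge1$, define

$$S_q(j)=\sum_{k=0}^{j-1}q^{s_2(k)},\qquad D_j=S_{m-1}(j),\qquad \nu_j=S_{(m-1)/2}(j),\qquad c_j=2-\frac2{\nu_j}.$$

For $m=3$ we have $\nu_j=j$, and $D_j$ counts the odd entries in the first $j$ rows of Pascal's triangle. For $m=2$ we have $D_j=j$.

*Table 1. The first thresholds and degrees.*

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $m=3$: $c_j$ | 0 | 1 | 4/3 | 3/2 | 8/5 | 5/3 | 12/7 | 7/4 |
| $m=3$: $D_j$ | 1 | 3 | 5 | 9 | 11 | 15 | 19 | 27 |
| $m=2$: $c_j$ | 0 | 2/3 | 1 | 10/9 | 14/11 | 4/3 | 18/13 | 38/27 |
| $m=2$: $D_j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |

Since $S_q(2^i)=(1+q)^i$, the thresholds increase to $2$. For tanh, $D_j$ is of order $(2-c_j)^{-\log_23}$.

## 3 Deep Network Limit

### 3.1 Informal derivation

This subsection gives intuition and is not used in the proofs.

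In the variable $y=ah$, the network discretizes $\dot y=\sigma_d(B_ty+b_t)$ with $\|B_t\|\le1$, for a duration $T\approx c\log(1/a)$. Inputs and outputs have size $a$, where $\sigma$ is almost linear. To exploit the nonlinearity, the network must magnify the data and later shrink it. Both operations proceed at exponential rate at most $1$.

For tanh, expand $y_1$ to $a^{1/2}x_1$ while contracting $y_2$ to $a^{3/2}x_2$. Now $y_1^3$ and $y_2$ have the same size, so one can be added to the other in bounded time. Undoing the scaling gives $x_2+x_1^3$, at total duration $\log(1/a)$. This is the threshold $c=1$. With $c=2$, the data can be magnified to size one, where the whole activation is available.

Between these values, products can be multiplied again during the shrinking phase. A coordinate holding a product may keep growing until it too must shrink in order to finish on time. Optimizing these turning times gives a divide-and-conquer recurrence, whose solution is the pair $(\nu_j,D_j)$.

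### 3.2 Statement of the results

Assumption 2.1 is in force throughout. The proofs are in Appendix A.

**Theorem 3.1 (Polynomial limits).** *Let $c_j\le c<c_{j+1}$.*

*(i) If $F\in\mathcal N_L(c)$, and $\|x\|,\|F(x)\|\le R$ for all $x\in K$, then*

$$\inf_{P\in\mathcal P_{D_j}(K)}\|F-P\|_K\ \lesssim\ L^{-\beta\nu_{j+1}(c_{j+1}-c)}. \tag{3}$$

*The constants depend only on $\sigma,\beta,c,R$, and not on $d$ or $K$. In particular, $\mathcal L_c(K)\subset\mathcal P_{D_j}(K)$.*

*(ii) If $K\subset\mathbb R^p\times\{0\}$ and $d>j\binom{p+D_j}{p}$, then $\mathcal L_c(K)=\mathcal P_{D_j}(K)$.*

*(iii) If $d\ge2\lceil\log_2j\rceil$, then some polynomial map of degree exactly $D_j$ belongs to $\mathcal L_c(K)$ for every $K$.*

*(iv) Let $K$ have nonempty interior in $\mathbb R^d$, and let $P\in\mathcal L_c(K)$. Either $\det DP\equiv0$, or $\det DP$ is a positive constant and $P$ has a polynomial inverse of degree at most $D_j$.*

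**Theorem 3.2 (Universality).** *Let $c\ge2$ and $d\ge2$. Then $\mathcal L_c(K)$ is the closure in $C(K,\mathbb R^d)$ of the orientation-preserving smooth diffeomorphisms of $\mathbb R^d$. It contains every map on $K$ if $K$ is finite. If $K\subset\mathbb R^p\times\{0\}$ and $p+p'\le d$, it contains every continuous map $K\to\mathbb R^{p'}\times\{0\}$.*

**Theorem 3.3 (Bounded hidden states).** *Let $c>0$ and $j=\lfloor c/(m-1)\rfloor$. Then $\mathcal L^{\rm b}_c(K)\subset\mathcal P_{m^j}(K)$. Equality holds if $K\subset\mathbb R^p\times\{0\}$ and $d>(j+1)\binom{p+m^j}{p}$.*

These results determine the best possible training error.

**Corollary 3.4.** *Let $\mathcal R$ be the mean squared error on a fixed finite data set with distinct inputs, and let $K$ be the set of inputs. If $c_j\le c<c_{j+1}$, then*

$$\liminf_{L\to\infty}\ \inf_{F\in\mathcal N_L(c)}\mathcal R(F)\ \ge\ \min_{P\in\mathcal P_{D_j}(K)}\mathcal R(P).$$

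*Under the condition of Theorem 3.1(ii), the infimum over $\mathcal N_L(c)$ converges to the right-hand side. If $c\ge2$ and $d\ge2$, it converges to zero.*

Indeed, a network whose error is at most that of the identity is bounded on $K$, so Theorems 3.1 and 3.2 apply.

### 3.3 Remarks on the results

**Smaller weights.** If the weights are $o(L^{-\beta}\log L)$, every limit is affine. The affine conclusion of Cohen et al. thus needs neither convergence of the rescaled weights nor bounded hidden states.

**Narrow networks.** Suppose $n\ge2$ and $\sigma^{(n)}(0)\neq0$. Then the shear $(x_1,x_2+x_1^n)$ is a limit once $c\ge2(n-1)/(n+1)$: apply Lemma A.6 in the frame $(2,2n)/(n+1)$. Together with (3), this shows that tanh networks have infinitely many transitions in every width $d\ge2$. We do not determine the exact degree when $d<2\lceil\log_2j\rceil$.

**Frobenius norm.** If (2) is imposed in the Frobenius norm, the resulting class lies between $\mathcal N_L(c/\sqrt d)$ and $\mathcal N_L(c)$. The degree bounds are unchanged, and the constructions work after multiplying $c$ by $\sqrt d$. The exact thresholds above are for the spectral norm.

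### 3.4 Link with numerical experiments

Cohen et al. report $\alpha+\beta\approx0.9$ on MNIST and $\alpha+\beta\approx1$ on synthetic data. A factor $\log L$ changes a local log-log slope by $1/\log L$, which is between $0.11$ and $0.15$ at their largest depths. Their estimates are therefore compatible with the scale (2).

Moreover, they estimate $\beta$ from $\|\sum_kA_k\|$. In the construction for Theorem 3.1(iii), the expanding and contracting layers cancel in this sum, and the remaining layers contribute $O(L^{1-\beta})$. This statistic can thus miss the logarithm entirely. Our theorems concern representable maps, and we make no claim that gradient descent finds these constructions.

## 4 Conclusion

The passage from the affine limit to universal approximation takes place within a logarithmic factor of the scaling $\alpha+\beta=1$. In that window, the best fit by a deep residual network with enough spare coordinates is polynomial regression of an explicit degree. The exact staircase in small widths, and the steps reached by training, remain open.

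## Appendix A. Proofs of the Results in Section 3

### A.1 Setup

Throughout, $L$ is large and $C$ denotes a constant that may change from line to line. Set

$$\tau=L^{-\alpha}a,\qquad t_k=k\tau,\qquad T=L\tau=c\beta\log L,\qquad \ell=\log(1/a).$$

Then $\tau\le a=TL^{-\beta}$ and

$$T=c\ell+c\log T. \tag{4}$$

With $y_k=ah_k$, equations (1) and (2) become

$$y_{k+1}=y_k+\tau_k\,\sigma_d(B_ky_k+b_k),\qquad|\tau_k|\le\tau,\quad\|B_k\|\le1,\quad\|b_k\|\le a. \tag{5}$$

Let $\Lambda$ be the Lipschitz constant of $\sigma$. Since $\tau\Lambda<1$, each layer is an orientation-preserving smooth diffeomorphism of $\mathbb R^d$.

Products of vectors are taken coordinatewise. They satisfy $\|zz'\|\le\|z\|\|z'\|$ in every dimension. Since $\sigma$ is smooth and has at most linear growth, for each integer $Q\ge2$ we have

$$\Big\|\sigma_d(z)-z-\sum_{2\le r<Q}\frac{\sigma^{(r)}(0)}{r!}z^r\Big\|\le C_Q\|z\|^Q\qquad(z\in\mathbb R^d). \tag{6}$$

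By Assumption 2.1, only terms with $r\equiv1\pmod{m-1}$ occur in the sum.

Splitting the sum that defines $S_q$ by parity, with $S_q(0)=0$, gives

$$S_q(j)=S_q(\lceil j/2\rceil)+qS_q(\lfloor j/2\rfloor). \tag{7}$$

The next inequality is of a standard type for such recurrences. We include its proof.

**Lemma A.1.** *For $1\le i\le j$,*

$$D_{i+j}\ge D_j+(m-1)D_i,\qquad \nu_{i+j}\le\nu_j+\tfrac{m-1}2\nu_i .$$

*Proof.* For $q=1$ we have $S_q(i+j)=S_q(j)+qS_q(i)$. For $q\in\{1/2,2\}$, it suffices to show that

$$\Gamma(i,j):=(q-1)\big(S_q(i+j)-S_q(j)-qS_q(i)\big)\ge0\qquad(0\le i\le j).$$

We use induction on $i+j$. If $i=0$ or $i=j$, then $\Gamma=0$. Let $0<i<j$. If $i$ and $j$ are not both odd, (7) gives

$$\Gamma(i,j)=\Gamma(\lceil i/2\rceil,\lceil j/2\rceil)+q\,\Gamma(\lfloor i/2\rfloor,\lfloor j/2\rfloor).$$

If $i=2u+1$ and $j=2v+1$, then $u+1\le v$, and (7) gives

$$\Gamma(i,j)=\Gamma(u,v+1)+q\,\Gamma(u+1,v)+q(q-1)^2\big(S_q(u+1)-S_q(u)\big).$$

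All terms on the right are nonnegative. ∎

### A.2 Upper bounds on the degree

We first show that bounded inputs and outputs keep the whole trajectory close to the origin when $c<2$. Put $\rho=ae^{T/2}=TL^{-\beta(1-c/2)}$.

**Lemma A.2 (Confinement).** *Let $c<2$. If $\|h_0\|,\|h_L\|\le R$, then*

$$\|y_k\|+a\le2(R+1)\,a\,e^{\min(t_k,\,T-t_k)}\qquad(0\le k\le L).$$

*Proof.* Let $r_k=\|y_k\|+a$. By (5) and (6),

$$|r_{k+1}-r_k|\le\tau r_k\min(\Lambda,1+Cr_k).$$

In particular $r_k\le2r_{k+1}$, and hence

$$|\log r_{k+1}-\log r_k|\le\tau\big(1+C\tau+C\min(r_k,r_{k+1})\big).$$

Proceed by induction from $k=0$, as long as $t_k\le T/2$. If the claim holds for all earlier indices, those values of $r$ are at most $2(R+1)\rho$. Summing the last inequality gives $r_k\le(R+1)ae^{t_k}e^{CT\rho}$. Since $T\rho\to0$, the claim holds at $k$. The same induction, run downward from $k=L$, covers the other indices. ∎

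For $f\in C(K,\mathbb R^d)$, let $E_0(f)=\|f\|_K$. For $n\ge1$, let $E_n(f)$ be the distance from $f$ to $\mathcal P_{n-1}(K)$. These seminorms are nonincreasing in $n$. For $n\ge1$ they satisfy $E_n(Bf+b)\le\|B\|E_n(f)$.

**Lemma A.3 (Products).** *For $n,r\ge1$,*

$$E_n(f^r)\le(2n+2)^r\max_{\substack{n_1+\dots+n_r=n\\ n_i\ge0}}\ \prod_{i=1}^rE_{n_i}(f).$$

*Proof.* Let $P_i\in\mathcal P_{i-1}(K)$ be a best approximation of $f$, and let $P_0=0$. Set $f_i=P_{i+1}-P_i$ for $0\le i<n$, and $f_n=f-P_n$. Then $f=\sum_{i=0}^nf_i$ and $\|f_i\|_K\le2E_i(f)$. For $i<n$ we have $f_i\in\mathcal P_i(K)$.

Expand $f^r$ into $(n+1)^r$ products. Those whose indices sum to less than $n$ lie in $\mathcal P_{n-1}(K)$. Bound each of the others by the product of the norms, and then lower its indices until they sum to $n$. This can only increase the bound. ∎

The next proposition propagates a bound on the size of the state to a bound for every degree.

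**Proposition A.4 (Envelopes).** *Let $y_0,\dots,y_L\in C(K,\mathbb R^d)$, with $y_0$ affine. Suppose that they satisfy (5), or the variant of (5) in which $y_{k+1}$ replaces $y_k$ inside $\sigma_d$. Let*

$$w_n(t)=\min\big(g(t),\gamma_ne^t\big)\qquad(n\ge0,\ 0\le t\le T),$$

*where $g>0$, $\gamma_0=\gamma_1$ and $\gamma_n\ge L^{-C_n}$. Assume that, for fixed $C,\varepsilon>0$:*

*(a) $\|y_k\|_K+a\le Cw_0(t_k)$ and $w_0\le L^{-\varepsilon}$;*

*(b) $w_{n_1}\cdots w_{n_m}\le w_{n_1+\dots+n_m}$ for all $n_1,\dots,n_m\ge0$.*

*Then, for each $n$, $E_n(y_k)\lesssim w_n(t_k)$ uniformly in $k$.*

*Proof.* Set $e_0(k)=\|y_k\|_K+a$, and $e_n(k)=E_n(y_k)$ for $n\ge1$. We show $e_n(k)\lesssim w_n(t_k)$ by induction on $n$. The cases $n=0,1$ follow from (a).

Let $n\ge2$. Since $e_n(k)\le e_0(k)\le Cg(t_k)$, it remains to prove $e_n(k)\lesssim\gamma_ne^{t_k}$.

Let $z=B_ky_{k'}+b_k$, where $k'=k$ or $k'=k+1$ according to the variant. Then $E_i(z)\le e_i(k')$ for all $i\ge0$. Choose $Q$ so large that the remainder in (6) is at most $\gamma_n$, which is possible by (a). Apply Lemma A.3 to each power $z^r$ that occurs in (6), with $r\ge2$. There are two kinds of products.

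- If one index equals $n$, the others are zero. The product is then at most $CL^{-\varepsilon}e_n(k')$.
- If all indices are below $n$, the induction hypothesis applies. Since $r\equiv1\pmod{m-1}$, repeated use of (b) shows that the product is $\lesssim w_n(t_{k'})\le\gamma_ne^{t_{k'}}$.

Therefore

$$E_n(\sigma_d(z))\le(1+CL^{-\varepsilon})\,e_n(k')+(\log L)^C\gamma_ne^{t_{k'}}.$$

Insert this into $e_n(k+1)\le e_n(k)+\tau E_n(\sigma_d(z))$. If $k'=k+1$, move the term containing $e_n(k+1)$ to the left, and use $\tau\le a\le CL^{-\varepsilon}$. In both variants we obtain

$$e_n(k+1)\le e^{\tau(1+CL^{-\varepsilon})}\Big(e_n(k)+\tau(\log L)^C\gamma_ne^{t_{k+1}}\Big).$$

We have $e_n(0)=0$, because $y_0$ is affine. Dividing by $e^{t_{k+1}}$ and iterating gives

$$e_n(k)e^{-t_k}\le2e^{CTL^{-\varepsilon}}\,T(\log L)^C\gamma_n\lesssim\gamma_n.\qquad∎$$

### A.3 Building blocks

A *block* is a string of layers of the form (5), one string for each large $L$. Its *duration* is $\tau$ times its number of layers. Layers with zero weights are the identity. By (4), any block of duration at most $c\ell+O(1)$ can therefore be completed to a network in $\mathcal N_L(c)$.

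For a fixed $v\in(0,\infty)^d$, the coordinates $\xi$ of the state in the *frame* $v$ are defined by $y_i=a^{v_i}\xi_i$. In the frame $\mathbf 1=(1,\dots,1)$ we have $\xi=h$. A block *computes* a continuous map $G$, from one frame to another, if its action in these coordinates converges to $G$ uniformly on compact sets. Concatenating blocks composes the maps they compute.

**Lemma A.5 (Rescaling).** *Fix $R>0$. Let $\lambda_i,\lambda_i'>0$ and $\Delta=\max_i|\log(\lambda'_i/\lambda_i)|$, and suppose that*

$$\omega:=\max_i(\lambda_i+\lambda_i')+\tau(\Delta+1)$$

*is sufficiently small. There is a string of layers of duration at most $\Delta+\tau$ that maps $(\lambda_i\xi_i)_i$ to $\big(\lambda_i'\xi_i(1+O(\omega))\big)_i$ whenever $\max_i|\xi_i|\le R$. Along the way, $|y_i|\le2R\max(\lambda_i,\lambda_i')$.*

*Proof.* We may assume $\Delta>0$. Take $n=\lceil\Delta/\tau\rceil$ layers with $\tau_k=\tau$, $b_k=0$ and $B_k=\operatorname{diag}(\theta_i)$, where $n\tau\theta_i=\log(\lambda_i'/\lambda_i)$. Then $|\theta_i|\le1$, and each layer multiplies $y_i$ by

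$$\exp\big(\tau\theta_i+O(\tau^2+\tau|\theta_iy_i|)\big).$$

As long as $|y_i|\le2R\lambda_ie^{k\tau\theta_i}$ after $k$ layers, summing a geometric series bounds the accumulated error in the exponent by $O(\omega)$. For small $\omega$ this is less than $\log2$, so the bound on $y_i$ persists by induction. ∎

We also use the identity

$$\sum_{J\subset\{1,\dots,r\}}(-1)^{r-|J|}\,\sigma\Big(\sum_{i\in J}u_i\Big)=u_1\cdots u_r\int_{[0,1]^r}\sigma^{(r)}(s\cdot u)\,ds, \tag{8}$$

which follows by applying the fundamental theorem of calculus in each variable.

**Lemma A.6 (Three operations).** *Each of the following maps is computed by a block.*

*(a) Any affine map with positive determinant, in the frame $\mathbf 1$, with duration $O(1)$.*

*(b) The identity, from a frame $v$ to a frame $v'$, with duration $\|v-v'\|_\infty\,\ell+O(1)$.*

*(c) The shear $\xi_{i_0}\mapsto\xi_{i_0}+\xi_{i_1}\cdots\xi_{i_r}$, in a frame $v$, with duration $O(1)$, provided that*

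$$\sigma^{(r)}(0)\ne0,\qquad i_0\notin\{i_1,\dots,i_r\},\qquad v_{i_0}=v_{i_1}+\dots+v_{i_r}.$$

*The indices $i_1,\dots,i_r$ need not be distinct.*

*Proof.* (a) With $b_k=au$, a layer acts as $\xi\mapsto\xi+\tau(B\xi+u)+O(\tau a)$ on bounded sets. Repeating it approximates the flow of $B\xi+u$, for any $\|B\|,\|u\|\le1$. These flows generate the affine maps with positive determinant.

(b) Apply Lemma A.5 with $\lambda_i=a^{v_i}$ and $\lambda_i'=a^{v_i'}$.

(c) For each $J\subset\{1,\dots,r\}$, take one layer with $b_k=0$ and $\tau_k=(-1)^{r-|J|}\operatorname{sign}(\sigma^{(r)}(0))\,\tau$. Its matrix has only one nonzero row, given by $(By)_{i_0}=r^{-1}\sum_{l\in J}y_{i_l}$. Thus $\|B\|\le1$.

These $2^r$ layers change only $y_{i_0}$, and their increments do not depend on $y_{i_0}$. By (8), together they add

$$\tau\,r^{-r}|\sigma^{(r)}(0)|\;y_{i_1}\cdots y_{i_r}\,(1+o(1))$$

to $y_{i_0}$. Repeat them $\lceil r^r/(\tau|\sigma^{(r)}(0)|)\rceil$ times. The condition on $v$ turns the total increment into the stated shear. ∎

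### A.4 Proof of Theorem 3.1

**Part (i).** For $n\ge0$, let $\iota(n)$ be the least $i\ge1$ with $D_i\ge n$, and set $\mu_n=\nu_{\iota(n)}$. In particular $\mu_0=\mu_1=1$. We apply Proposition A.4 with

$$g(t)=ae^{T-t},\qquad\gamma_n=a\rho^{2\mu_n-2}.$$

Writing $s=t-T/2$, we have

$$w_n=\min\big(\rho e^{-s},\ \rho^{2\mu_n-1}e^{s}\big)\le\rho^{\mu_n}\le1,$$

since a minimum is at most the geometric mean. Condition (a) follows from Lemma A.2.

To check (b), order the indices as $n_1\le\dots\le n_m$ and let $n$ be their sum. Put $i=\iota(n_{m-1})$ and $i'=\iota(n_m)$, so that $i\le i'$. By Lemma A.1,

$$n\le(m-1)D_i+D_{i'}\le D_{i+i'},\qquad\text{hence}\qquad\mu_n\le\nu_{i+i'}\le\nu_{i'}+\tfrac{m-1}2\nu_i. \tag{9}$$

We claim that $w_{n_1}\cdots w_{n_{m-1}}\le\rho^{(m-1)\nu_i}$. For $m=2$, this is the bound $w_{n_1}\le\rho^{\mu_{n_1}}$. For $m=3$, multiply $w_{n_1}\le\rho e^{-s}$ by $w_{n_2}\le\rho^{2\nu_i-1}e^s$. Using (9), we conclude that

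$$w_{n_1}\cdots w_{n_m}\le\rho^{(m-1)\nu_i+2\nu_{i'}-1}e^s\le\rho^{2\mu_n-1}e^s.$$

The product is also at most $w_{n_1}\le\rho e^{-s}$. This proves (b).

Now take $n=D_j+1$, for which $\mu_n=\nu_{j+1}$. Proposition A.4 gives

$$E_n(F)=a^{-1}E_n(y_L)\lesssim\rho^{2\nu_{j+1}-2}e^T\lesssim L^{-\beta[(\nu_{j+1}-1)(2-c)-c]}.$$

The bracket equals $\nu_{j+1}(c_{j+1}-c)$, which proves (3). None of the constants depends on $d$ or $K$. Finally, $\mathcal P_{D_j}(K)$ is finite-dimensional and therefore closed, so it contains every limit.

**The schedule for parts (ii) and (iii).** Give each coordinate a *type* $i\in\{1,\dots,j\}$. For $z\in[1,\nu_j]$, consider the frame $v(z)$ in which a coordinate of type $i$ has exponent

$$v_i(z)=\frac{\nu_i+|z-\nu_i|}{\nu_j}.$$

This path of frames has three properties.

1. Since $v_i(1)=(2\nu_i-1)/\nu_j$, we have $\|v(1)-\mathbf 1\|_\infty\le1-1/\nu_j$.
2. The path has speed at most $1/\nu_j$ in the supremum norm, and $v(\nu_j)=\mathbf 1$.
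3. For $2\le i\le j$, let $i^-=\lfloor i/2\rfloor$ and $i^+=\lceil i/2\rceil$. At $z=\nu_{i^-}$ we have $v_i=(m-1)v_{i^-}+v_{i^+}$.

For the third property, (7) gives $\nu_i=\nu_{i^+}+\frac{m-1}2\nu_{i^-}$. Both sides then equal $(2\nu_{i^+}+(m-2)\nu_{i^-})/\nu_j$.

Move from the frame $\mathbf 1$ to $v(1)$. For $i=2,\dots,j$ in turn, move to $v(\nu_{i^-})$. There, Lemma A.6(c) allows us to add to any coordinate of type $i$ a product of $m-1$ coordinates of type $i^-$ and one of type $i^+$. Both of these types are smaller than $i$, so they have already been processed. Finally, move to $v(\nu_j)=\mathbf 1$.

The parameter $z$ never decreases. For any fixed number of shears, the total duration is therefore at most

$$2(1-1/\nu_j)\,\ell+O(1)=c_j\ell+O(1),$$

which fits into a network in $\mathcal N_L(c)$. We also record that, by (7),

$$D_i=(m-1)D_{i^-}+D_{i^+}. \tag{10}$$

**Part (ii).** For each $i\le j$ and each monomial in $x_1,\dots,x_p$ of degree at most $D_i$, reserve one coordinate of type $i$. The coordinates of type $1$ consist of the $p$ input coordinates and one more, which an initial translation sets to $1$. All others start at zero. Unreserved coordinates are given type $1$.

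By (10), a monomial of degree at most $D_i$ is a product of $m-1$ monomials of degree at most $D_{i^-}$ and one of degree at most $D_{i^+}$. The schedule therefore writes each monomial into its coordinate.

Any $P\in\mathcal P_{D_j}(K)$ is now a linear function $M$ of the state. At least one coordinate is unreserved, so we may take $M$ singular. A singular matrix is a limit of matrices with positive determinant. Lemma A.6(a) and the closedness of $\mathcal L_c(K)$ give $P\in\mathcal L_c(K)$. The reverse inclusion is part (i).

**Part (iii).** For $j=1$, take the identity. For $j\ge2$, use one coordinate $x_i$ for each type $i$ in

$$I=\{\lfloor j/2^n\rfloor,\ \lceil j/2^n\rceil:\ n\ge0\}\setminus\{0\}.$$

This set contains $i^-$ and $i^+$ whenever it contains $i\ge2$. It has at most $2\lceil\log_2j\rceil$ elements. Leave any other coordinates unchanged, giving them type $1$. The schedule computes the map with components

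$$P_1=x_1,\qquad P_i=x_i+P_{i^-}^{\,m-1}P_{i^+}\quad(i\in I,\ i\ge2).$$

By (10) and induction, $\deg P_i=D_i$.

**Part (iv).** Let $F_L\to P$ on $K$, and suppose $\det DP\not\equiv0$. Choose a closed ball $U\subset K$ such that $P$ is a diffeomorphism on a neighborhood of $U$. Choose a closed ball $U'$ in the interior of $P(U)$.

For large $L$, the maps $F_L$ and $P$ on $U$ have the same Brouwer degree over each point of $U'$. This degree is the sign of $\det DP$ on $U$. Since $F_L$ is an orientation-preserving diffeomorphism, the sign is positive and $F_L^{-1}(U')\subset U$. It follows that $F_L^{-1}\to(P|_U)^{-1}$ uniformly on $U'$.

The reversed states $y_{L-k}\circ F_L^{-1}$, viewed as functions on $U'$, satisfy the second variant in Proposition A.4. They begin with an affine map, and Lemma A.2 applies to them. The proof of part (i) thus shows that $(P|_U)^{-1}$ agrees on $U'$ with a polynomial map $\widetilde P$ of degree at most $D_j$.

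The identities $P\circ\widetilde P=\widetilde P\circ P=\mathrm{id}$ hold on open sets, and hence everywhere. By the chain rule, $\det DP$ divides $1$ in the polynomial ring, so it is constant. ∎

### A.5 Proof of Theorem 3.2

Every network is an orientation-preserving smooth diffeomorphism for large $L$, which gives one inclusion. For the other, we adapt the Lie bracket argument of the controllability works cited in Section 1.1.

**Step 1: flows available in bounded time.** Let $\mathcal G$ be the group generated by the flows of the fields $\sigma_d(By)$ with $\|B\|\le1$. By convergence of the Euler scheme, each element of $\mathcal G$ is a locally uniform limit of blocks of duration $O(1)$, acting on the variable $y$.

Call a smooth vector field *reachable* if each of its local flow maps is a uniform limit of elements of $\mathcal G$ on compact subsets of its domain. By Grönwall's inequality, a smooth field that is a locally uniform limit of reachable fields is reachable.

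Reachable fields also form a Lie algebra. This follows from the classical product formulas (Abraham et al., 1988, Section 4.1). For smooth fields $X,Y$ with flows $\phi^X,\phi^Y$, and for $t>0$ and $s=\sqrt{t/n}$, they state that

$$(\phi^X_{t/n}\circ\phi^Y_{t/n})^n\to\phi^{X+Y}_t,\qquad(\phi^Y_{-s}\circ\phi^X_{-s}\circ\phi^Y_s\circ\phi^X_s)^n\to\phi_t^{[X,Y]},$$

uniformly on compact subsets of the domain of the limit.

The fields $\sigma(w\cdot y)\partial_i$ with $\|w\|\le1$ are reachable. Apply (8) with $r=m$ and $u_l=\theta y_{i_l}$, divide by $\theta^m$, and let $\theta\to0$. This shows that all homogeneous polynomial fields of degree $m$ are reachable.

The Lie algebra $\mathfrak h$ that they generate is invariant under linear changes of coordinates. Suppose that $\mathfrak h$ contains all homogeneous fields of some degree $n\ge m$. Since $d\ge2$, it contains

$$\Big[y_1^n\partial_2,\ \ y_1^{m-1}y_2\,\partial_1+\tfrac n2\,y_1^{m-2}y_2^2\,\partial_2\Big]=y_1^{n+m-1}\partial_1 .$$

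By invariance, it contains $(w\cdot y)^{n+m-1}u$ for all vectors $w,u$ with $w\cdot u\ne0$. These fields span the homogeneous fields of degree $n+m-1$. Hence all homogeneous fields of degree $n\ge m$ with $n\equiv1\pmod{m-1}$ are reachable.

On a compact box in $(0,\infty)^d$, the monomials of degree divisible by $m-1$ span a dense subalgebra of the continuous functions, by the Stone–Weierstrass theorem. Multiplication by $y_1^m$ preserves density. Reachable fields are therefore uniformly dense among continuous fields on such a box.

**Step 2: magnifying the data.** Let $G$ be an orientation-preserving smooth diffeomorphism of $\mathbb R^d$. There is a smooth isotopy $(G_t)_{0\le t\le1}$ from the identity to $G$ (Milnor, 1965, §6). Let $K'$ be a closed ball containing $K$ in its interior. Choose $u$ such that $G_t(K')+u\subset(0,\infty)^d$ for all $t$. For a small fixed $\eta>0$, put

$$G^\eta_t(y)=\eta\big(G_t(y/\eta-u)+u\big).$$

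The trajectories of $\eta(K'+u)$ under this isotopy stay in the interior of a compact box in $(0,\infty)^d$. On that box, approximate the velocity field of the isotopy uniformly by reachable fields that are piecewise constant in time. By Grönwall's inequality, some element of $\mathcal G$ approximates $G_1^\eta$ within $\eta^2$ on $\eta(K'+u)$.

Concatenate the following five blocks:

1. translation by $u$ in the frame $\mathbf 1$;
2. rescaling from $\lambda_i=a$ to $\lambda_i'=\eta$, by Lemma A.5;
3. the Euler scheme for the chosen element of $\mathcal G$;
4. rescaling from $\eta$ back to $a$;
5. translation by $-u$ in the frame $\mathbf 1$.

The total duration is $2\ell+O_\eta(1)$, which is at most $T$ for large $L$ by (4). Since $G$ is Lipschitz on $K'$, the resulting network is within $C\eta+o(1)$ of $G$ on $K$, with $C$ independent of $\eta$. Letting $\eta\to0$ along a diagonal sequence gives $G|_K\in\mathcal L_c(K)$.

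**Step 3: the two consequences.** For $d\ge2$, any finite list of distinct points can be sent to any other such list of the same length by an orientation-preserving smooth diffeomorphism. Taking closures gives all maps on a finite set.

For a continuous $f:K\to\mathbb R^{p'}$ with $K\subset\mathbb R^p\times\{0\}$, use a shear that adds a polynomial approximation of $f$ to coordinates $p+1,\dots,p+p'$. Follow it with the singular linear map that moves these coordinates to the first $p'$ positions and sets the rest to zero. That map is a limit of linear maps with positive determinant. ∎

### A.6 Proof of Theorem 3.3

**Upper bound.** Let $\kappa_n$ be the least integer $i\ge0$ with $m^i\ge n$. Apply Proposition A.4 with

$$g(t)=a,\qquad\gamma_n=a^{1+(m-1)\kappa_n}.$$

Here $w_0=a$, so condition (a) follows from the boundedness of the hidden states. If $n_1\le\dots\le n_m$ have sum $n$, then $\kappa_n\le\kappa_{n_m}+1$. Hence

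$$w_{n_1}\cdots w_{n_m}\le a^{m-1}w_{n_m}\le w_n,$$

which is condition (b). Taking $n=m^j+1$ gives

$$E_n(F_L)\lesssim a^{(m-1)(j+1)}e^T\lesssim L^{-\beta[(m-1)(j+1)-c]}\longrightarrow0 .$$

**Construction.** For $0\le i\le j$, reserve one coordinate of type $i$ for each monomial in $x_1,\dots,x_p$ of degree at most $m^i$. Type $0$ consists of the inputs and a constant coordinate. Set the latter to $1$ using layers with $B_k=0$ and a bias supported on that coordinate. All other non-input coordinates remain exactly zero. Unreserved coordinates are given type $0$.

Let $v^{(i)}$ be the frame in which type $i'$ has exponent $1+(m-1)\max(i'-i,0)$. The coordinates of positive type vanish, so the state has the same coordinates in the frames $v^{(0)}$ and $\mathbf 1$. We may therefore start in $v^{(0)}$ at no cost.

In the frame $v^{(i-1)}$, type $i-1$ has exponent $1$ and type $i$ has exponent $m$. Lemma A.6(c) fills each coordinate of type $i$ with a product of $m$ monomials of type $i-1$. We then move to $v^{(i)}$, with duration $(m-1)\ell+O(1)$. After $j$ stages we reach $v^{(j)}=\mathbf 1$, with total duration $(m-1)j\ell+O(1)\le c\ell+O(1)$.

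All exponents are at least $1$, so $|h_i|\le|\xi_i|$ in each frame. The hidden states stay bounded during the shears by the proof of Lemma A.6(c), and during the changes of frame by Lemma A.5.

Finish as in Theorem 3.1(ii), approximating the singular readout $M$ by matrices $M'$ with positive determinant. Write $M'=OH$ in polar form. Implement it by following the powers $H^s$, $0\le s\le1$, and then a path of rotations ending at $O$. All intermediate matrices have norm at most $\max(1,\|M'\|)$. The bound on the hidden states is thus uniform as $M'\to M$, and a diagonal sequence shows that every $P\in\mathcal P_{m^j}(K)$ belongs to $\mathcal L_c^{\rm b}(K)$. ∎
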